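# The Price of Noise Tolerance in Learning Geometric Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many examples a polynomial-time algorithm needs to learn geometric concepts in $\mathbb R^d$, for fixed $d\ge2$, when the labels are arbitrary. Let $\mathcal C_s^d$ be the class of all Boolean functions of $s$ halfspaces. We give a distribution-free, polynomial-time agnostic learner for $\mathcal C_s^d$ that uses $O(s^d\epsilon^{-2}\log(s/\epsilon))$ examples, which is optimal up to the logarithm.

Our main result is a matching conditional lower bound for subclasses whose VC-dimension is only $O(s\log s)$: unions of simplices, unions of slabs, parities of halfspaces, and threshold networks with one hidden layer. A polynomial-time learner for any of them that uses $s^{d-\gamma}\operatorname{poly}(1/\epsilon)$ labels, for some $\gamma>0$, would yield a natural proof of a $2^{\Omega(N)}$ lower bound for depth-three circuits on $N$ inputs. This holds under the uniform distribution, with membership queries, and for arbitrary hypotheses. The proof uses class field towers to embed the Boolean hypercube in $\mathbb R^d$ so that every large subcube is cut out by few hyperplanes.

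**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; I.2.6 [Learning]

**Additional Key Words and Phrases:** Agnostic learning, geometric concepts, natural proofs, sample complexity

## 1. Introduction

We determine, under a hypothesis from circuit complexity, the exponent in the number of examples needed to learn basic geometric concepts efficiently from noisy data.

Consider a union of $s$ triangles in the plane. Without noise, greedy covering learns it in polynomial time from $\tilde O(s/\epsilon)$ examples. With arbitrary labels, $\tilde O(s/\epsilon^2)$ examples suffice if time is unlimited. We show that a learner that is both efficient and tolerant of arbitrary labels needs $s^{2-o(1)}$ examples. In $\mathbb R^d$ the bound is $s^{d-o(1)}$.

This is the largest gap possible. With $\tilde O(s^d/\epsilon^2)$ examples one can efficiently learn the entire class $\mathcal C_s^d$ of Bshouty, Goldman, Mathias, Suri and Tamaki [1998], in which the regions of an arrangement of $s$ hyperplanes are labeled arbitrarily. An efficient learner thus gains nothing in the exponent from knowing that the halfspaces are combined by a single simple gate.

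## 2. Limitations of the Standard Arguments

Bshouty et al. [1998] sought a noise-tolerant learner whose running time may be exponential in $d$, but whose sample size is polynomial in $s$ and $d$. Their Theorem 5 states a noise-free sample bound of $\tilde O(ds/\epsilon)$ for $\mathcal C_s^d$.

That bound cannot hold. Take $\lfloor s/d\rfloor$ hyperplanes perpendicular to each axis and one point in each region. These points are shattered, so
$$\mathrm{VCD}(\mathcal C_s^d)\ge(s/d)^d. \tag{1}$$
The estimate in their Appendix A is valid for one fixed Boolean function, but it omits the choice of that function. Their algorithm remains a polynomial-time learner once the sample is enlarged.

Inequality (1) says nothing about their motivating examples, such as the parity of $s$ halfspaces. These have small VC-dimension, so any obstacle must be computational.

The usual way to exhibit such an obstacle is to encode a random constraint satisfaction problem. A constraint on $d$ of $s$ variables becomes a point of the grid $\{1,\dots,s\}^d$, and the variables become axis-parallel slabs. However, random instances can be refuted from $\tilde O(s^{d/2})$ constraints [Allen et al. 2015]. This encoding therefore stops at exponent $d/2$ and gives nothing in the plane. To reach exponent $d$, a hard instance must occupy an $s^{-o(1)}$ fraction of all the regions of the arrangement.

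## 3. Our Contributions

The table gives the exponent of $s$ in the sample size, allowing factors polynomial in $1/\epsilon$. Hypotheses D3 and SYM, stated in Section 4, say that certain circuit classes admit no natural proofs.

| Class | Labels | Unlimited time | Polynomial time | Hypothesis |
|---|---|---|---|---|
| All of $\mathcal C_s^d$ | arbitrary | $d$ | $d$ | none |
| Unions of slabs or simplices | arbitrary | 1 | $d$ | D3 |
| Parities of halfspaces | arbitrary | 1 | $d$ | D3 |
| Thresholds of halfspaces | arbitrary | 1 | $d$ | D3 or SYM |
| Symmetric functions of halfspaces | noise-free | 1 | $d$ | SYM |
| Convex polyhedra in $\mathbb R^5$ | arbitrary | 1 | 2 | D3 |

The main ingredient is an unconditional embedding, Lemma 2. It places $\{0,1\}^N$ in $\mathbb R^d$ so that every conjunction of at most $\delta N$ literals is a union of $2^{N/d+\zeta N}$ slabs, where $\zeta\to0$ as $\delta\to0$. Merely separating $2^N$ points takes $\Omega(2^{N/d})$ hyperplanes.

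The idea can be seen over the integers. Map an integer $z=x_0+bx_1$ to the point $(x_0,x_1)$ given by its digits in base $b$. If $\tau=b\bmod P$, then $z\equiv x_0+\tau x_1\pmod P$. A residue class modulo a small $P$ is therefore cut out by few parallel lines. Now store the input bits in the residues of $z$ modulo many primes. A short conjunction involves few primes, so it depends only on $z$ modulo a small number. To handle conjunctions of linear length we need linearly many primes of bounded size, which a class field tower supplies.

We also give a trade-off between time and examples. For symmetric functions of halfspaces, constant $\epsilon$ and $1<\alpha<d$, our algorithm learns from $s^\alpha$ examples in time $\exp(\tilde O(s^{(d-\alpha)/(d-1)}))$. Section 8 proves an unconditional lower bound with the same exponent on the polynomial degree of a learner.

## 4. Preliminaries

The dimension $d\ge2$ is fixed, and implied constants may depend on it. We write $\lg$ for $\log_2$.

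**Concepts.** Halfspaces may be open or closed. A *slab* is a set $\{x:c\le a\cdot x\le c'\}$. A *symmetric concept of size $s$* is given by at most $s$ halfspaces, and its value at $x$ depends only on how many of them contain $x$. It is a *parity* if it tests whether this number is odd, and a *threshold* if it tests whether the number reaches a given value.

The two halfspaces defining a slab cover $\mathbb R^d$, and a point lies in both exactly when it lies in the slab. A union of $s$ slabs is therefore a threshold of size $2s$. Symmetric concepts of size $s$ and unions of $s$ simplices have $m^{O(s)}$ behaviors on $m$ points, so their VC-dimension is $O(s\log s)$.

**Learning.** Examples come from a distribution on $\mathbb R^d\times\{0,1\}$. Write $\operatorname{err}(h)=\Pr[h(x)\ne y]$, and let $\operatorname{opt}$ be the infimum of the error over the class. An *agnostic learner* returns, with probability at least $9/10$, a hypothesis with error at most $\operatorname{opt}+\epsilon$. With unlimited time, $\Theta(\mathrm{VCD}/\epsilon^2)$ examples are necessary and sufficient [Anthony and Bartlett 1999].

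The hypothesis may be any randomized procedure. *Polynomial time* means polynomial in $s$, $1/\epsilon$ and the bit length of the points, and it includes evaluating the hypothesis. Under the uniform distribution on $[0,1]^d$, the bits of a point are supplied on demand. A *membership query* returns a label drawn from the conditional distribution at a point chosen by the learner.

**Natural proofs.** A *natural test* for a class of Boolean functions is a family of randomized circuits of size $2^{O(N)}$ that read the truth table of a function on $N$ bits. For all large $N$, it must accept each member of the class with probability at least $2/3$, and a uniformly random function with probability at most $1/10$. Repeating the test and fixing its coins gives a P/poly-natural property in the sense of Razborov and Rudich [1997].

HYPOTHESIS D3. *For no $\delta>0$ is there a natural test for depth-three AND/OR circuits with at most $2^{\delta N}$ gates.*

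HYPOTHESIS SYM. *For no $\delta>0$ is there a natural test for symmetric functions of at most $2^{\delta N}$ conjunctions, each of at most $\delta N$ literals.*

Some hypothesis is needed, since if P = NP the empirical error over our subclasses can be minimized in polynomial time. The next result relates D3 and SYM to more familiar statements.

THEOREM 1 [VALIANT 1977; BEIGEL AND TARUI 1994]. *A fan-in-two circuit of size $O(N)$ and depth $O(\log N)$ has an equivalent depth-three circuit of size $2^{O(N/\log\log N)}$. Every function in $\mathrm{ACC}^0$ is a symmetric function of $2^{\operatorname{polylog}N}$ conjunctions of $\operatorname{polylog}N$ literals.*

Thus SYM holds unless there are natural proofs against $\mathrm{ACC}^0$. Also, D3 holds if some pseudorandom function on $\lambda$ bits has circuits of size $O(\lambda)$ and depth $O(\log\lambda)$ and is secure against circuits of size $2^{\Omega(\lambda)}$. Indeed, a natural test would break such a function: take $\lambda$ to be a large multiple of $N$ and fix all but $N$ input bits. Boneh et al. [2018] propose exponentially secure candidates in $\mathrm{ACC}^0$ and in linear size.

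**Tools.** In the next theorem and in Section 6, a *simplex* is a full-dimensional, possibly unbounded, intersection of at most $d+1$ closed halfspaces.

THEOREM 2 [CHAZELLE AND FRIEDMAN 1990]. *Given $s$ hyperplanes, counted with multiplicity, and $1\le t\le s$, there are $O((s/t)^d)$ simplices with disjoint interiors that cover $\mathbb R^d$, such that each interior meets at most $t$ of the hyperplanes.*

THEOREM 3 [GOLOD AND SHAFAREVICH 1964; SEE TSFASMAN AND VLĂDUŢ 2002]. *There is a constant $R\ge1$ such that, for every $n=2^j$ with $j\ge1$, there is a totally real number field of degree $n$ and discriminant at most $R^n$ in which the prime $2$ splits completely.*

These fields are layers of an infinite unramified 2-tower over a real quadratic field, with splitting prescribed at the primes above 2.

THEOREM 4 [BANASZCZYK 1993]. *The covering radius of a full-rank lattice in $\mathbb R^n$, multiplied by the length of a shortest nonzero vector of its dual, is at most $n/2$.*

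## 5. Previous Work

Blumer et al. [1989] learn unions of simple geometric objects by greedy covering, and they ask about trade-offs between sample size and computation. Bshouty et al. [1998] extend covering to $\mathcal C_s^d$. They treat random classification noise, and malicious classification noise in the plane. Harms and Yoshida [2020] learn functions of halfspaces agnostically under product distributions. Eden et al. [2025] give fast proper agnostic learners for planar classes of bounded complexity. Alman et al. [2026] study the opposite regime, with few halfspaces in high dimension.

Decatur et al. [2000] obtained the first gaps between the sample sizes of efficient and inefficient learners, using specially constructed classes. Blanc et al. [2025] obtain such gaps from worst-case assumptions, also for constructed classes. Daniely et al. [2013] prove a gap for halfspaces over sparse vectors by the reduction described in Section 2. Daniely and Vardi [2021] derive many high-dimensional hardness results from local pseudorandom generators. We know of no earlier superlinear computational lower bound for our planar classes, and of none that reaches exponent $d$.

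Several ingredients are borrowed. Section 6 combines cuttings with the specialists method of Freund et al. [1997] and Blum and Mansour [2007], applied much as in Tosh and Hsu [2022]. Turning a learner into a distinguisher goes back to Valiant [1984], and our version resembles that of Daniely et al. [2013]. Storing data in residues modulo split primes of a tower is the idea behind the codes of Lenstra [1986] and Guruswami [2003]. Currier [2023] uses number fields to build point–line configurations, and towers underlie the unit-distance construction of OpenAI [2026b]. The new contribution is Lemma 2 and its consequences for learning.

Refuting D3 would go far beyond known circuit lower bounds. Explicit depth-three lower bounds have only recently passed $2^{O(\sqrt N)}$ [OpenAI 2026a; Li and Zhong 2026]. We do not assume that local generators are secure on every expander, as prominent conjectures of that kind have been refuted [Błasiok et al. 2026; Hair and Sahai 2026].

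## 6. Agnostically Learning $\mathcal C_s^d$

In this section we prove the upper bounds. A *cell* is an intersection of at most $2d+2$ halfspaces. We call $f$ a *$(K,t)$-concept* if $\mathbb R^d$ can be partitioned into at most $K$ cells, on each of which $f$ agrees with a symmetric concept of size $t$.

### 6.1. Our Algorithm

The algorithm is given $K$, $t$ and $\epsilon$. Put
$$\eta=\frac{\epsilon}{2000K(2d+2+t)},\qquad \rho=\frac\epsilon5 .$$

1. Draw $m_0=O(\eta^{-1}\log\eta^{-1})$ points. Compute a list $\mathcal H$ of $O(m_0^d)$ halfspaces that realizes every behavior of a halfspace on these points.
2. Form every pair consisting of a cell and a symmetric concept of size $t$, both built from $\mathcal H$. Call such a pair a *specialist*, and call it *awake* at the points of its cell. The whole space counts as a cell. Give each of the $W=m_0^{O(t)}$ specialists weight 1.
3. For $j=1,\dots,m$, where $m=\lceil2500K\epsilon^{-2}\ln W\rceil$, do the following.
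   - Let $h_j$ be the rule that picks an awake specialist with probability proportional to its weight and predicts with that specialist's concept.
   - Draw $(x_j,y_j)$. Let $L_j$ be the probability that $h_j$ errs on it, and let $L_{ij}\in\{0,1\}$ indicate whether specialist $i$ errs.
   - Multiply the weight of each awake specialist $i$ by $1+\rho(L_j-L_{ij})$.
4. Return the hypothesis that predicts with $h_j$ for a uniformly random $j$.

### 6.2. Analysis

THEOREM 5. *The following classes are agnostically learnable under every distribution.*

(a) *$\mathcal C_s^d$, in polynomial time, from $O(s^d\epsilon^{-2}\log(s/\epsilon))$ examples.*

(b) *Symmetric concepts of size $s$, for any integer $1\le t\le s$, in time $(s/\epsilon)^{O(t)}$, from $O(s^dt^{1-d}\epsilon^{-2}\log(s/\epsilon))$ examples.*

(c) *Intersections of $s$ halfspaces, in polynomial time, from $O(s^{\lfloor d/2\rfloor}\epsilon^{-2}\log(s/\epsilon))$ examples.*

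By (1), part (a) is optimal up to the logarithm. We first bound the number of cells.

LEMMA 1. *A member of $\mathcal C_s^d$ is an $(O(s^d),1)$-concept. A symmetric concept of size $s$ is an $(O((s/t)^d),t)$-concept. Under any distribution, an intersection of $s$ halfspaces is approximated arbitrarily well by $(O(s^{\lfloor d/2\rfloor}),1)$-concepts.*

PROOF. We first turn any cover by simplices with disjoint interiors into a partition. Choose a direction $v$ parallel to no facet, and assign $x$ to the simplex whose interior contains $x+\lambda v$ for all small $\lambda>0$. The set assigned to a simplex is a union of at most $2^{d+1}$ of its relatively open faces, and each such face is a cell.

If a hyperplane misses the interior of a simplex, then the corresponding halfspace is constant on each of these faces. The first two claims now follow from Theorem 2.

For the third claim, shrink the open halfspaces slightly to closed ones, intersect with a large bounded simplex, and move all the boundaries slightly outward. This changes an arbitrarily small amount of probability. It leaves either the empty set or a full-dimensional polytope with $O(s)$ facets. The boundary of such a polytope has a triangulation of size $O(s^{\lfloor d/2\rfloor})$ [Matoušek 2002]. The cones over its simplices from an interior point cover $\mathbb R^d$, and within each cone the polytope agrees with one halfspace. □

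PROOF OF THEOREM 5. Choose $K$ and $t$ as in Lemma 1, and fix a $(K,t)$-concept $f$ with $\operatorname{err}(f)\le\operatorname{opt}+\epsilon/5$.

Apply the $\epsilon$-net theorem [Haussler and Welzl 1987] to symmetric differences of two halfspaces. With probability at least $0.99$, every halfspace differs from some member of $\mathcal H$ on a set of probability at most $\eta$. Replace each halfspace in the description of $f$ by such a member. This gives at most $K$ specialists, which we call *chosen*.

Let $\beta(x)$ count the replacements, with multiplicity, that change the classification of $x$. Then $\mathbf E\beta\le\epsilon/2000$. At most $1+\beta(x)$ chosen specialists are awake at $x$. If $\beta(x)=0$, exactly one is awake and it predicts $f(x)$. Let $F_j$ indicate whether $f(x_j)\ne y_j$. Considering the cases $\beta(x_j)=0$ and $\beta(x_j)\ge1$ separately gives
$$L_j-F_j\le\sum_{i\text{ chosen and awake}}(L_j-L_{ij})+3\beta(x_j). \tag{2}$$

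Since $L_j$ is the weighted mean of the $L_{ij}$ over the awake specialists, the total weight remains $W$. Suppose specialist $i$ is awake in $n_i$ rounds. Its final weight is at most $W$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Hence
$$\sum_{j:\ i\text{ awake}}(L_j-L_{ij})\le\frac{\ln W}{\rho}+\rho n_i .$$
Summing over the chosen specialists and using (2), we obtain
$$\frac1m\sum_j(L_j-F_j)\le\frac{K\ln W}{\rho m}+\rho+\frac4m\sum_j\beta(x_j).$$
The first two terms on the right are each at most $\epsilon/5$. By Markov's inequality, so is the third with probability at least $0.99$.

Given the past, $L_j-F_j$ has mean $\operatorname{err}(h_j)-\operatorname{err}(f)$ and variance at most 1. By Chebyshev's inequality, with probability at least $0.99$ the left side is within $10/\sqrt m\le\epsilon/5$ of the average of these means. The hypothesis returned therefore has error at most $\operatorname{opt}+\epsilon$ with probability at least $0.97$.

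The sample size is $m_0+m=O(Kt\epsilon^{-2}\log(s/\epsilon))$, and the time is polynomial in $m$ and $W$. To keep the numbers short, round each updated weight down with relative error at most $1/m$. This adds only $O(1)$ to $\ln W$ above. □

## 7. Learning with Fewer Examples Yields Natural Proofs

We now show that the exponent $d$ cannot be lowered for simple subclasses. We first give the embedding and then the reduction.

### 7.1. An Embedding of the Hypercube

LEMMA 2. *For every $\zeta>0$ there is a $\delta>0$ such that the following holds for all large $N$. There are disjoint dyadic cubes $B_u\subseteq[0,1]^d$, one for each $u\in\{0,1\}^N$, of equal size and of total volume at least $2^{-\zeta N}$. For every conjunction of at most $\delta N$ literals, there are at most $2^{N/d+\zeta N}$ disjoint slabs such that:*

- *if $u$ satisfies the conjunction, then $B_u$ lies in one of the slabs;*
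- *otherwise $B_u$ is at positive distance from all of them.*

*These slabs have a common normal of the form $(1,r,\dots,r^{d-1})$.*

PROOF. Let $R$ be as in Theorem 3, and put $C=(1+4R)^{d-1}(1+2dR)$. Choose $0<\theta\le1/d$ with
$$2d\theta\lg(2C)<\zeta, \tag{3}$$
and let $\delta=\theta^2$. Take a power of two $n$ with $\theta N\le n<2\theta N$. Put $e=\lceil N/(dn)\rceil$ and $b=2^e$. Then
$$N\le edn\le N+dn,\qquad ed\le 1/\theta+d .$$
In particular, $b$ is bounded independently of $N$.

*Small representatives.* Let $\mathcal O$ be the ring of integers of the field of degree $n$ given by Theorem 3, and let $\sigma_1,\dots,\sigma_n$ be its real embeddings. Write
$$\|a\|=\Big(\frac1n\sum_k\sigma_k(a)^2\Big)^{1/2}.$$
The inequality of arithmetic and geometric means gives $\|a\|\ge|\mathrm{Nm}(a)|^{1/n}$, where $\mathrm{Nm}$ denotes the norm.

Under $(\sigma_1,\dots,\sigma_n)$, a nonzero ideal $I$ is a lattice in $\mathbb R^n$. Its dual is the fractional ideal $I^{-1}\mathfrak D^{-1}$, where $\mathfrak D$ is the different. This fractional ideal has norm at least $1/(R^n\mathrm{Nm}(I))$, so its nonzero vectors have Euclidean length at least $\sqrt n/(R\,\mathrm{Nm}(I)^{1/n})$. By Theorem 4, every residue class modulo $I$ contains an element $a$ with
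$$\|a\|\le R\,\mathrm{Nm}(I)^{1/n}. \tag{4}$$

*The points.* Since 2 splits completely, $2\mathcal O=\mathfrak p_1\cdots\mathfrak p_n$ for distinct primes of norm 2. By the Chinese remainder theorem,
$$\mathcal O/b^d\mathcal O\cong\prod_{k=1}^n\mathcal O/\mathfrak p_k^{ed},$$
and each factor has $2^{ed}$ elements. Pad $u\in\{0,1\}^N$ to $edn$ bits, cut it into $n$ blocks, and identify the $k$th block with an element of the $k$th factor. This defines a residue $z_u$ modulo $b^d$.

By (4), each class modulo $b\mathcal O$ has a representative $a$ with $\|a\|\le Rb$. Repeatedly subtracting such a representative and dividing by $b$ gives
$$z_u\equiv\sum_{i=0}^{d-1}a_{u,i}\,b^i\pmod{b^d},\qquad\|a_{u,i}\|\le Rb .$$
Define
$$x_u=\big(\sigma_1(a_{u,0}),\dots,\sigma_1(a_{u,d-1})\big)\in[-H,H]^d,\qquad H=Rb\sqrt n .$$

*A linear form for each conjunction.* Fix a conjunction of at most $\delta N$ literals. It involves at most $\delta N\le\theta n$ blocks. Let $I$ be the product of the corresponding ideals $\mathfrak p_k^{ed}$. Then
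$$\mathrm{Nm}(I)\le2^{ed\theta n}\le2^{(1+d\theta)n}\le4^n .$$
By (4) there is a $\tau\equiv b\pmod I$ with $\|\tau\|\le4R$. Put $w_u=\sum_i a_{u,i}\tau^i$. Since $I$ divides $b^d\mathcal O$, we have $w_u\equiv z_u\pmod I$. Thus $w_u$ determines whether $u$ satisfies the conjunction.

Let $\ell(x)=\sum_{i=0}^{d-1}\sigma_1(\tau)^ix_i$. Then $\ell(x_u)=\sigma_1(w_u)$. As $\sigma_1$ is injective, the real number $\ell(x_u)$ also determines whether $u$ satisfies the conjunction.

*Distinct values are well separated.* For two strings $u$ and $v$, put
$$Y_k=\big(1+|\sigma_k(\tau)|\big)^{d-1}\Big(1+\sum_i|\sigma_k(a_{u,i}-a_{v,i})|\Big).$$
Then $Y_k\ge1$ and $Y_k\ge|\sigma_k(w_u-w_v)|$. The average of $|\sigma_k(a)|$ over $k$ is at most $\|a\|$, so the inequality of means gives
$$\prod_kY_k\le\big((1+4R)^{d-1}(1+2dRb)\big)^n\le(Cb)^n .$$
A nonzero algebraic integer has norm at least 1 in absolute value. Hence $w_u\ne w_v$ implies
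$$|\ell(x_u)-\ell(x_v)|\ge\Delta,\qquad\text{where }\Delta=(Cb)^{-n}.$$
If $u\ne v$, then $a_{u,i}\ne a_{v,i}$ for some $i$. The same argument applied to $a_{u,i}-a_{v,i}$ shows that $\|x_u-x_v\|_\infty\ge\Delta$. Finally, since $en\le N/d+n$,
$$1/\Delta\le2^{N/d}(2C)^n\le2^{N/d+2\theta\lg(2C)N}. \tag{5}$$

*The slabs and cubes.* The absolute values of the coefficients of $\ell$ sum to at most $\Lambda=d(4R\sqrt n)^{d-1}$. For each value $c=\ell(x_u)$ attained by a satisfying string, take the slab $|\ell(x)-c|\le\Delta/3$. These slabs are disjoint, and there are at most $2\Lambda H/\Delta+1$ of them. Both $\Lambda$ and $H$ are polynomial in $N$. By (3) and (5), the number of slabs is at most $2^{N/d+\zeta N}$ for large $N$.

Let $Q_u$ be the $\ell_\infty$-ball of radius $\Delta/(3\Lambda)$ about $x_u$. These balls are disjoint and do not depend on the conjunction. On $Q_u$, the form $\ell$ stays within $\Delta/3$ of $\ell(x_u)$. So $Q_u$ lies in one of the slabs if $u$ satisfies the conjunction, and it is at positive distance from all of them otherwise.

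Rescale $[-H-1,H+1]^d$ to the unit cube, which preserves normals. Inside the image of each $Q_u$ choose a dyadic cube $B_u$, with a common side length of at least $\Delta/N^{O(1)}$. Their total volume is at least $2^N\Delta^d/N^{O(1)}$. By (3) and (5), this exceeds $2^{-\zeta N}$ for large $N$. □

### 7.2. Analysis

In this section we prove our main theorem.

THEOREM 6. *Fix $d\ge2$, $0<\gamma<1$ and $A>0$. Let $\mathcal F_s$ be the class of unions of $s$ slabs, of unions of $s$ simplices, of parities of size $s$, or of thresholds of size $s$. Suppose a polynomial-time algorithm learns $\mathcal F_s$ agnostically whenever the points are uniform in $[0,1]^d$, and that it sees at most $As^{d-\gamma}\epsilon^{-A}$ labels, including membership queries. Then D3 is false. In the case of thresholds, SYM is also false.*

The theorem applies as well to every class containing one of these four, such as threshold networks with arbitrary weights.

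For Boolean functions $f$ and $g$ on $\{0,1\}^N$, write $\operatorname{cor}(f,g)=\mathbf E_u(-1)^{f(u)+g(u)}$. Call a conjunction *short* if it has at most $\delta N$ literals. We need two lemmas.

LEMMA 3. *Let $8\le S\le2^{\delta N/3}$.*

(a) *If $f$ has a depth-three circuit with at most $S$ gates, then $|\operatorname{cor}(f,g)|\ge1/(8S)$ for some OR $g$ of at most $S$ short conjunctions. The same is true with XOR in place of OR.*

(b) *If $f$ is a symmetric function of at most $S$ short conjunctions, then $|\operatorname{cor}(f,g)|\ge1/(8S)$ for some threshold $g$ of these conjunctions.*

PROOF. (a) Complementing if necessary, assume that $f$ is an OR of at most $S$ CNFs, each with at most $S$ clauses. If $|\operatorname{cor}(f,0)|\ge1/(8S)$, take the empty OR or XOR.

Otherwise $f$ accepts at least a quarter of the inputs, so one of the CNFs accepts at least a $1/(4S)$ fraction. Delete its clauses with more than $\delta N$ distinct literals, and call the result $\phi$. The deletion adds at most an $S2^{-\delta N}\le1/(8S)$ fraction of the inputs. Therefore
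$$\mathbf E\big[(-1)^f\phi\big]\le-\frac1{4S}+\frac1{8S}=-\frac1{8S}. \tag{6}$$
The function $g=\neg\phi$ is an OR of at most $S$ short conjunctions, and $(-1)^g=2\phi-1$. By (6),
$$\operatorname{cor}(f,g)\le-\frac1{4S}+|\operatorname{cor}(f,0)|\le-\frac1{8S}.$$
Moreover, $\phi$ is the average of $(-1)^{g'}$, where $g'$ is the XOR of a uniformly random subset of these conjunctions. By (6), some such $g'$ has correlation at most $-1/(8S)$ with $f$.

(b) Suppose there are $S'\le S$ conjunctions, and let $F(c)$ be the value of $(-1)^f$ when $c$ of them are true. Then
$$F(c)=\frac{F(0)+F(S')}2+\sum_{j=1}^{S'}\frac{F(j-1)-F(j)}2\,(-1)^{[c\ge j]} .$$
This expresses $(-1)^f$ through at most $S+1$ thresholds, one of them constant, with coefficients of absolute value at most 1. Multiply by $(-1)^f$ and take expectations. Some threshold must have correlation at least $1/(S+1)$ with $f$ in absolute value. □

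Now suppose a distribution on points has disjoint regions $B_u$, for $u\in\{0,1\}^N$, each of probability $\nu2^{-N}$. For a Boolean function $f$, let $\mathcal D_f$ label the points of $B_u$ by $f(u)$ and all other points by a fair coin. A concept *represents* $g$ if it takes the value $g(u)$ throughout $B_u$, for every $u$.

Given a learner and $\kappa>0$, put $\epsilon=\kappa\nu/8$ and consider the following test.

> Run the learner with accuracy $\epsilon$ on $\mathcal D_f$ and on $\mathcal D_{\neg f}$. For each run, use $O(\epsilon^{-2})$ fresh examples to estimate the error of its hypothesis to within $\epsilon/2$, with confidence $0.99$. Accept if either estimate is at most $1/2-2\epsilon$.

LEMMA 4. *Suppose the learner sees at most $m$ labels, where $m+10\cdot2^{N/2}\le\kappa2^N/4$. If a concept in its class represents some $g$ with $|\operatorname{cor}(f,g)|\ge\kappa$, then the test accepts $f$ with probability at least $0.89$. It accepts a uniformly random $f$ with probability at most $0.04$.*

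PROOF. In the first case, the concept has error at most $1/2-\kappa\nu/2=1/2-4\epsilon$ in one of the two runs. With probability at least $0.9$, that run returns a hypothesis with error at most $1/2-3\epsilon$. The test then accepts with probability at least $0.99$.

Now let $f$ be random and consider either run. Condition on the learner's coins and on everything it sees. This fixes its hypothesis $h$ and at most $m$ values of $f$. The other values remain independent and uniform, even if the queries are adaptive. We have
$$\frac12-\operatorname{err}(h)=\nu2^{-N}\sum_u\xi_u,$$
where $\xi_u\in[-1/2,1/2]$ is $1/2$ minus the conditional error on $B_u$.

The terms for unseen $u$ are independent and have mean zero, so their sum has variance at most $2^N/4$. By Chebyshev's inequality, with probability at least $0.99$,
$$\frac12-\operatorname{err}(h)\le\nu2^{-N}\cdot\frac{m+10\cdot2^{N/2}}2\le\epsilon .$$
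Each run therefore causes acceptance with probability at most $0.02$. □

PROOF OF THEOREM 6. Choose $\zeta>0$ with $(2d+2A+1)\zeta<\gamma/d$. Take $\delta$ and the cubes $B_u$ from Lemma 2, and let $\nu$ be their total volume. Put
$$\delta'=\min(\delta/3,\zeta),\qquad S=\lfloor2^{\delta'N}\rfloor,\qquad\kappa=\frac1{8S},\qquad s=2S\,\lceil2^{N/d+\zeta N}\rceil .$$

We first show that the functions $g$ of Lemma 3 can be represented. Given at most $S$ short conjunctions, take all the slabs that Lemma 2 supplies for them. Let their number be $s_0\le s/2$.

- The union of the slabs represents the OR of the conjunctions.
- Each slab can be replaced by a bounded simplex. Put a large base in one bounding hyperplane and the apex just beyond the other. If the base is large enough, the simplex contains the part of the slab inside $[0,1]^d$. It also lies in a slightly wider slab, so it misses the same cubes as the original slab.
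- On $B_u$, the number of the $2s_0$ defining halfspaces that contain a point is $s_0$ plus the number of conjunctions satisfied by $u$. Thus a threshold of size $s$ represents any threshold of the conjunctions, and a parity of size $s$ represents their XOR or its complement.

Next we check the condition on $m$ in Lemma 4. We have $s=O(2^{N/d+2\zeta N})$ and $1/\epsilon=O(2^{2\zeta N})$, so
$$\lg m\le(1-\gamma/d)N+2(d+A)\zeta N+O(1).$$
On the other hand, $\lg(\kappa2^N)\ge(1-\zeta)N-3$. By the choice of $\zeta$, which also gives $\zeta<1/2$, the condition holds for large $N$.

The cubes have coordinates of $O(N)$ bits, so they can be wired into a circuit of size $2^{O(N)}$. Given the truth table of $f$, the circuit can generate examples and answer queries. The learner runs in time $\operatorname{poly}(s,1/\epsilon)=2^{O(N)}$.

By Lemmas 3(a) and 4, we have a natural test for depth-three circuits with at most $2^{\delta'N}$ gates. For thresholds, Lemmas 3(b) and 4 show that the same test refutes SYM. □

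The construction also gives bounds for noise-free data and for convex polyhedra.

COROLLARY 7. *Fix $0<\gamma<1$ and $A>0$.*

(a) *Under SYM, no polynomial-time algorithm learns symmetric concepts of size $s$ in $\mathbb R^d$, under every distribution, from $As^{d-\gamma}\epsilon^{-A}$ noise-free examples.*

(b) *Let $D\ge5$ and $d=\lfloor(D+1)/3\rfloor$. Under D3, no polynomial-time algorithm agnostically learns intersections of $s$ halfspaces in $\mathbb R^D$, under every distribution, from $As^{d-\gamma}\epsilon^{-A}$ examples.*

PROOF. Repeat the preceding proof with the uniform distribution on the centers of the cubes, so that $\nu=1$.

For (a), every symmetric function of at most $S$ short conjunctions is represented exactly by a symmetric concept of size $s$. The examples are then noise-free, and Lemma 4 applies with $\kappa=1$. If the learner or its hypothesis exceeds its resource bounds on other inputs, stop it and output 0.

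For (b), map $x=(x_0,\dots,x_{d-1})$ to the point $\Psi(x)\in\mathbb R^{3d-1}$ that lists the coefficients of $q_x(T)=\sum_ix_iT^i$ and of $q_x(T)^2$. Pad with zeros to reach dimension $D$. Each slab in Lemma 2 has the form $|q_x(r)-c|\le w$, which is equivalent to
$$q_x(r)^2-2c\,q_x(r)+c^2\le w^2 .$$
This inequality is linear in $\Psi(x)$. The complement of a union of $s$ slabs thus becomes an intersection of $s$ halfspaces, and Lemma 4 is unaffected by complementation. □

Together with Theorem 5(c), this gives exponent exactly 2 for polyhedra in $\mathbb R^5$.

## 8. An Unconditional Bound at Constant Accuracy

Theorem 6 is conditional, and its reduction takes $\epsilon$ to be a small inverse power of $s$. For a restricted family of learners we can remove both features.

Say that a learner has *degree* at most $r$ if, for fixed training points and a fixed test point, its probability of predicting 1 is a polynomial of degree at most $r$ in the training labels. Its dependence on the points may be arbitrary. Degree $r$ is commonly used as a proxy for time $s^{O(r)}$, although a degree bound is not itself a time bound. The exponent below matches the value of $t$ in Theorem 5(b).

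THEOREM 8. *Fix $1<\alpha<d$ and $0<\gamma<(d-\alpha)/(d-1)$. There is an $\epsilon>0$ such that the following holds for all large $s$. Every learner for unions of $s$ slabs that draws at most $s^\alpha$ examples and has degree at most $s^{(d-\alpha)/(d-1)-\gamma}$ has expected error greater than $\operatorname{opt}+\epsilon$ on some distribution.*

PROOF. Put $\zeta=\gamma/3$. Take $k$, $Z$, $r$ and the forms $\ell_j$ from Lemma A.1, with $M=\lfloor s/(dk^d)\rfloor$. Choose independent fair bits $\omega(j,c)$, and label each $x\in Z$ by
$$y(x)=\bigoplus_{j=1}^k\omega\big(j,\ell_j(x)\big).$$
Draw the points uniformly from $Z$.

Take a thin slab around each hyperplane $\ell_j(x)=c$ that meets $Z$ and has $\omega(j,c)=1$. There are at most $dk^dM\le s$ such slabs. At each $x\in Z$, their union computes the OR of the $k$ bits whose XOR is $y(x)$. Hence $\mathbf E_\omega\operatorname{opt}\le1/2-2^{-k}$.

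By Lemma A.1, the XOR of the labels of any nonempty set of at most $r$ points involves some bit exactly once. Any $r$ or fewer labels are therefore independent and uniform. For large $s$, the learner has degree at most $r-1$. If the test point is not a training point, its label is independent of every monomial in the prediction, so the expected error there is $1/2$.

The learner's expected error, averaged over $\omega$, is thus at least $\frac12(1-s^\alpha/|Z|)=\frac12-o(1)$. The theorem follows with $\epsilon=2^{-k-1}$. □

## 9. Concluding Remarks

Under D3, the number of regions of an arrangement governs the sample size of an efficient agnostic learner, even for classes whose VC-dimension is nearly linear in $s$. In particular, polynomial time for fixed $d$ cannot be combined with a sample size polynomial in both $s$ and $d$, even for the parity of halfspaces.

We have not derived D3 or SYM from a generic assumption such as the existence of one-way functions, and at constant accuracy we have only the degree bound of Section 8. Our bounds for unions and parities use arbitrary labels and do not cover random or malicious classification noise. For convex polyhedra in $\mathbb R^D$, the exponent lies between $\lfloor(D+1)/3\rfloor$ and $\lfloor D/2\rfloor$ under D3. Its value is open for $D=4$ and $D\ge6$.

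## Appendix A. Large Point Sets with No Small Dependencies

For a positive integer $j$, let $\ell_j(x)=\sum_{i=0}^{d-1}j^ix_i$. By polynomial interpolation, any $d$ of these forms determine $x$. Call a nonempty set $X$ *crowded* if, for every $x\in X$ and every $j\le k$, some other $x'\in X$ has $\ell_j(x')=\ell_j(x)$.

LEMMA A.1. *Let $1<\alpha<d$ and $0<3\zeta<(d-\alpha)/(d-1)$. There is a $k$ such that, for all large $M$, some $Z\subseteq\{0,\dots,M-1\}^d$ with $|Z|\ge M^{\alpha+\zeta}/2$ has no crowded subset of size at most $r=\lfloor M^{(d-\alpha)/(d-1)-2\zeta}\rfloor$.*

PROOF. Let $\theta=\zeta/(4d)$. Choose $k$ so large that $\lfloor k/d\rfloor$ independent trials with success probability $\theta$ give fewer than $d$ successes with probability at most $\theta$.

Let $X$ be crowded, with $|X|=a$. Two distinct points agree on at most $d-1$ forms. Each $x\in X$ therefore has $\lfloor k/d\rfloor$ distinct partners in $X$ that agree with it on distinct forms.

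Mark each point of $X$ independently with probability $\theta$. Call a point a *seed* if it is marked or has fewer than $d$ marked partners. The expected number of seeds is at most $2\theta a$, so some marking has at most that many. Every point of $X$ agrees with seeds on $d$ distinct forms, since a seed agrees with itself. Thus $X$ lies in a set of at most $(ka)^d$ points determined by the seeds. The number of crowded sets of size $a$ is consequently at most
$$(2M^d)^{2\theta a}\binom{(ka)^d}{a}\le\big(6k^dM^{\zeta/2}a^{d-1}\big)^a .$$

Put each grid point into $Z$ independently with probability $p=M^{\alpha+\zeta-d}$. Since $pr^{d-1}\le M^{-\zeta}$, the expected number of crowded subsets of $Z$ of size at most $r$ is at most
$$\sum_{a\ge1}\big(6k^dM^{-\zeta/2}\big)^a=o(1).$$
Also, $|Z|\ge M^{\alpha+\zeta}/2$ with probability $1-o(1)$. Some $Z$ therefore has both properties. □

## References

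ALLEN, S. R., O'DONNELL, R., AND WITMER, D. 2015. How to refute a random CSP. In *Proc. FOCS*.

ALMAN, J., PATEL, S., AND SERVEDIO, R. A. 2026. Learning functions of halfspaces. arXiv:2603.08700.

ANTHONY, M., AND BARTLETT, P. L. 1999. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

BANASZCZYK, W. 1993. New bounds in some transference theorems in the geometry of numbers. *Math. Ann. 296*.

BEIGEL, R., AND TARUI, J. 1994. On ACC. *Comput. Complexity 4*.

BLANC, G., KOCH, C., STRASSLE, C., AND TAN, L.-Y. 2025. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

BŁASIOK, J., LOU, P., ROSEN, A., AND SUDAN, M. 2026. Expanders meet Reed–Muller: Easy instances of noisy k-XOR. arXiv:2604.04188.

BLUM, A., AND MANSOUR, Y. 2007. From external to internal regret. *J. Mach. Learn. Res. 8*.

BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D., AND WARMUTH, M. K. 1989. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM 36*.

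BONEH, D., ISHAI, Y., PASSELÈGUE, A., SAHAI, A., AND WU, D. J. 2018. Exploring crypto dark matter. In *Proc. TCC*.

BSHOUTY, N. H., GOLDMAN, S. A., MATHIAS, H. D., SURI, S., AND TAMAKI, H. 1998. Noise-tolerant distribution-free learning of general geometric concepts. *J. ACM 45*.

CHAZELLE, B., AND FRIEDMAN, J. 1990. A deterministic view of random sampling and its use in geometry. *Combinatorica 10*.

CURRIER, G. 2023. Sharp Szemerédi–Trotter constructions from arbitrary number fields. Preprint.

DANIELY, A., LINIAL, N., AND SHALEV-SHWARTZ, S. 2013. More data speeds up training time in learning halfspaces over sparse vectors. In *Proc. NIPS*.

DANIELY, A., AND VARDI, G. 2021. From local pseudorandom generators to hardness of learning. In *Proc. COLT*.

DECATUR, S. E., GOLDREICH, O., AND RON, D. 2000. Computational sample complexity. *SIAM J. Comput. 29*.

EDEN, T., GLINSKIH, L., AND RASKHODNIKOVA, S. 2025. Fast agnostic learners in the plane. arXiv:2510.18057.

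FREUND, Y., SCHAPIRE, R. E., SINGER, Y., AND WARMUTH, M. K. 1997. Using and combining predictors that specialize. In *Proc. STOC*.

GOLOD, E. S., AND SHAFAREVICH, I. R. 1964. On the class field tower. *Izv. Akad. Nauk SSSR Ser. Mat. 28*.

GURUSWAMI, V. 2003. Constructions of codes from number fields. *IEEE Trans. Inf. Theory 49*.

HAIR, I. M., AND SAHAI, A. 2026. Expanding codes with polynomial stretch. arXiv:2604.10479.

HARMS, N., AND YOSHIDA, Y. 2020. Downsampling for testing and learning in product distributions. arXiv:2007.07449.

HAUSSLER, D., AND WELZL, E. 1987. Epsilon-nets and simplex range queries. *Discrete Comput. Geom. 2*.

LENSTRA, H. W. 1986. Codes from algebraic number fields. In *Mathematics and Computer Science II*. North-Holland.

LI, X., AND ZHONG, Y. 2026. Short point lists for CNFs and stronger constant-depth circuit hardness. arXiv:2610.27127.

MATOUŠEK, J. 2002. *Lectures on Discrete Geometry*. Springer.

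OPENAI. 2026a. Beyond the square-root exponent for depth-three Boolean circuits. Preprint.

OPENAI. 2026b. Planar point sets with many unit distances. Preprint.

RAZBOROV, A. A., AND RUDICH, S. 1997. Natural proofs. *J. Comput. Syst. Sci. 55*.

TOSH, C., AND HSU, D. 2022. Simple and near-optimal algorithms for hidden stratification and multi-group learning. In *Proc. ICML*.

TSFASMAN, M. A., AND VLĂDUŢ, S. G. 2002. Infinite global fields and the generalized Brauer–Siegel theorem. *Moscow Math. J. 2*.

VALIANT, L. G. 1977. Graph-theoretic arguments in low-level complexity. In *Proc. MFCS*.

VALIANT, L. G. 1984. A theory of the learnable. *Commun. ACM 27*.
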